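\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\CLP}{\mathrm{CLP}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\QP}{\mathrm{QP}}

\title{A Tight Super-Logarithmic Lower Bound for Connected $k$-Median Assignment with Non-Metric Costs or Optional Vertices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the overlapping \emph{connected $k$-median} problem, a graph on $n$ vertices must be covered by $k$ connected clusters, and each cluster pays the distances from its vertices to its center. Chatterjee, Rezvan and Vakilian gave an $O(\log^2 n)$-approximation for the assignment version, where the centers are given, and the same ratio with $O(k\log n)$ centers for the general version. Their arguments do not use the triangle inequality. The known lower bound is $\Omega(\log n)$.

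We determine how far these guarantees can be improved at that level of generality. For non-metric costs, the assignment version has no $O(\log n)$-approximation unless $\mathrm P=\NP$, and no $o(\log n\log\log n)$-approximation unless NP has quasi-polynomial-time algorithms. Both bounds survive if the algorithm may open $n^{1-\varepsilon}k$ centers. They also hold in tree metrics when some vertices need not be covered.

We match the second bound. For arbitrary nonnegative costs, we give a deterministic $O(\log n+\min\{k,\log n\}\log\log n)$-approximation for the assignment version, and an $O(\log n\log\log n)$-approximation with $O(k\log n)$ centers for the general version. For metric instances in which every vertex must be covered, the algorithms apply but the super-logarithmic lower bounds do not.
\end{abstract}

\tableofcontents

\section{Introduction}

The $k$-median objective measures a clustering by the total distance from points to their centers. When the points are also the vertices of a network, it is natural to require each cluster to be connected in that network. This gives the \emph{connected $k$-median} problem, whose input is a cost function $d$ and an unrelated \emph{connectivity graph} $G$ on the same $n$ vertices. We consider \emph{overlapping} clusters: a vertex may lie in several clusters, and it pays in each.

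Eube et al.~\cite{Eube} proved that this problem is $\Omega(\log n)$-hard to approximate, already for $k=2$. They gave an $O(k\log n)$-approximation for the \emph{assignment version}, in which the centers are part of the input, and an $O(k^2\log n)$-approximation for the \emph{general version} in a metric. Chatterjee, Rezvan and Vakilian~\cite{CRV} then used a configuration LP to obtain ratio $O(\log^2 n)$ for the assignment version, and for the general version if $O(k\log n)$ centers may be opened. They lose one logarithm in solving the LP through a minimum-density oracle, and another in rounding it.

Neither assignment algorithm needs $d$ to be a metric. Eube et al.\ say so in \cite[Theorem~6]{Eube}, and the triangle inequality appears in none of the proofs of \cite{CRV}. The question we study is whether, for such general costs, the difficulty of finding one good cluster really multiplies with the difficulty of covering all the vertices.

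\subparagraph{Our contributions.}
We show that it does, and that the product is $\Theta(\log n\log\log n)$, assuming that NP is not contained in quasi-polynomial time ($\QP$).

\begin{itemize}
\item \textbf{Hardness.} Suppose either that $d$ is non-metric, or that $d$ is a metric and some vertices are optional. Then the assignment version has no $O(\log n)$-approximation unless $\mathrm P=\NP$. Unless $\NP\subseteq\QP$, it has no $o(\log n\log\log n)$-approximation, even for polylogarithmic $k$. The same bounds hold for the general version, even if $n^{1-\varepsilon}k$ centers may be opened, for any fixed $\varepsilon>0$. To our knowledge, these are the first super-logarithmic lower bounds for overlapping clusters with given centers.

\item \textbf{Matching algorithms.} For arbitrary nonnegative costs, we obtain ratio $O(\log n+\min\{k,\log n\}\log\log n)$ for the assignment version. This improves on $O(\log^2 n)$ for all $k$, and on $O(k\log n)$ for all super-constant $k$. For the general version we obtain ratio $O(\log n\log\log n)$ with $O(k\log n)$ centers. In the two settings above, both parameters are optimal up to constants unless $\NP\subseteq\QP$.

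\item \textbf{The configuration LP.} The assignment LP of \cite{CRV} can be solved within a factor $O(\log\log n)$. Unless $\NP\subseteq\QP$, this is optimal even for metric instances without optional vertices.
\end{itemize}

For metric instances without optional vertices, we improve the upper bounds for the clustering problem but not its $\Omega(\log n)$ lower bound.

\subsection{Technical Overview}

The lower bound composes two reductions from label cover. The inner reduction nests a set system in itself, following Kortsarz and Nutov~\cite{KN}. It produces a rooted vertex-weighted gadget with a set $P$ of leaves. In the yes case, all leaves can be joined to the root at cost $O(W)$. In the no case, joining an $\alpha$ fraction of them costs $\Omega(\lambda\alpha W)$, \emph{for every} $\alpha$. The depth of the gadget is exponential in $\lambda$, which limits $\lambda$ to $O(\log\log n)$.

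The outer reduction resembles the classical reductions to set cover \cite{LY,Feige}, with a gadget in place of each set. The obstacle is that a gadget can be bought in part. Once few elements remain uncovered, a solution could buy only the leaves that those elements need. To prevent this, each element specifies a leaf in every gadget that can serve it. If the specifications were independent and uniform, it would only matter \emph{how many} leaves of each gadget are bought. Listing all specifications would make $\log n$ too large, but a hitting set for combinatorial rectangles \cite{LLSZ} has the same effect at polynomial size. A solution must then buy a total leaf fraction $\Omega(\log n)$ times larger than in the yes case, at a price per leaf $\Omega(\lambda)$ times higher.

For the upper bound, we cut each cluster into pieces whose vertex weights can be moved onto edges at constant loss. Each piece hangs from a vertex called its hub, and all but the top piece stay within distance comparable to the hub's weight. An LP describes the pieces by edge capacities, which can be decomposed into trees \cite{BFJ,PS}. We attach these trees to one another along chains of dependence of length $O(\log^2 n)$. Oversampling by a factor $\rho$ makes the loss at each link $e^{-\Omega(\rho)}$, so $\rho=O(\log\log n)$ suffices.

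\subsection{Related Work}

\subparagraph*{Node-weighted trees.}
The $O(\log n)$-approximate density oracle of \cite{CRV} comes from the budgeted Steiner tree algorithm of Bateni, Hajiaghayi and Liaghat~\cite{BHL}. The earlier lower bound closest to ours is due to Kortsarz and Nutov~\cite{KN}. They proved $\Omega(\log\log n)$-hardness for a budgeted node-weighted tree problem, assuming $\NP\not\subseteq\QP$. Our inner gadget is a version of their recursion, analyzed for all coverage fractions at once, and the hardness of the configuration LP follows quickly from it. The new part of our lower bound is the composition that multiplies this gap by $\log n$.

\subparagraph*{Group Steiner problems.}
The assignment version is a special case of node-weighted group Steiner tree: take one copy of $G$ per center, and let the copies of each vertex form a group. Group Steiner tree is $\log^{2-\varepsilon}n$-hard on trees unless NP has quasi-polynomial Las Vegas algorithms \cite{HK}. Under the Satisfiability Hypothesis, its node-weighted form has no polynomial-time polylogarithmic approximation \cite{BN}. Our algorithm shows that this special case is easier than both.

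\section{Preliminaries and Problem Statement}

Logarithms are binary, and $\QP=\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$.

\subparagraph*{Problem Statement.}
An instance consists of a connected graph $G=(V,E)$ with $n$ vertices, costs $d:V\times V\to\mathbb Q_{\ge0}$ with $d(v,v)=0$, and a nonempty set $U\subseteq V$ of \emph{terminals}. A \emph{clustering} with center set $C$ is a family of connected sets $S_c\ni c$, one for each $c\in C$, whose union contains $U$. Its cost is
\[
\sum_{c\in C}\cost_c(S_c),\qquad\text{where }\cost_c(T)=\sum_{v\in T}d(v,c).
\]
In the \emph{assignment version}, $C$ is given and $k=|C|$. In the \emph{general version}, we may choose any $C$ with $|C|\le k$, where $k\le n$. A $(\beta,\alpha)$-approximation uses at most $\beta k$ centers and has cost at most $\alpha\cdot\OPT$. We distinguish three models.
\begin{itemize}
\item \textbf{Metric:} $d$ is a metric and $U=V$.
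\item \textbf{Non-metric:} $d$ is arbitrary and $U=V$.
\item \textbf{Steiner:} $d$ is a metric and $U$ is arbitrary.
\end{itemize}

A \emph{configuration} is a pair $(c,T)$, where $c$ is an allowed center and $T\ni c$ is connected. The configuration LP of \cite{CRV} is
\[
\min\Big\{\sum_{(c,T)}\cost_c(T)\,y_{T,c}\ :\ \sum_{(c,T):\,t\in T}y_{T,c}\ge1\ \ \forall t\in U,\quad y\ge0\Big\}.
\]
In the general version, the \emph{mass} $\sum y_{T,c}$ must also be at most $k$. We denote the optimal value by $\CLP$. Clearly $\CLP\le\OPT$.

\subparagraph*{Our Results.}
One promise problem captures the hardness of both versions.

\begin{definition}
In $\Gap_\varepsilon(\alpha)$ we are given an instance, a set $C$ of $k$ centers and a number $Z>0$. We must distinguish between the following cases.
\begin{itemize}
\item Yes: some clustering with center set $C$ costs at most $Z$.
\item No: every clustering with at most $n^{1-\varepsilon}k$ centers, chosen anywhere in $V$, costs more than $\alpha Z$.
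\end{itemize}
\end{definition}

This problem is solved by any $\alpha$-approximation for the assignment version, and by any $(n^{1-\varepsilon},\alpha)$-approximation for the general version.

\begin{restatable}{theorem}{hardness}\label{thm:hard}
Fix $\varepsilon\in(0,1)$. The following hold in both the non-metric model and the Steiner model.
\begin{enumerate}
\item[(a)] For every constant $\gamma$, the problem $\Gap_\varepsilon(\gamma\log n)$ is NP-hard.
\item[(b)] There is $\delta>0$ such that $\Gap_\varepsilon(\delta\log n\log\log n)$ cannot be solved in quasi-polynomial time unless $\NP\subseteq\QP$, even when $k\le(\log n)^{O(1)}$.
\end{enumerate}
The costs are symmetric, positive on distinct vertices, and of polynomial aspect ratio. In the Steiner model they form a tree metric. In the non-metric model they do so after the removal of one vertex.
\end{restatable}

\begin{restatable}{theorem}{algorithms}\label{thm:alg}
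For arbitrary $d$ and $U$, there are deterministic polynomial-time algorithms that give
\begin{enumerate}
\item[(a)] an $O(\log n+\min\{k,\log n\}\log\log n)$-approximation for the assignment version;
\item[(b)] an $(O(\log n),O(\log n\log\log n))$-approximation for the general version.
\end{enumerate}
\end{restatable}

\begin{restatable}{theorem}{configlp}\label{thm:lp}
In the assignment version, a feasible solution of the configuration LP of cost $O(\log\log n)\cdot\CLP$ can be found in polynomial time. For some $\delta>0$, no polynomial-time algorithm approximates $\CLP$ within $\delta\log\log n$ unless $\NP\subseteq\QP$, even in the metric model.
\end{restatable}

\section{Hardness of Approximation}

This section proves our main result.

\hardness*

\subsection{Label Cover and Rectangles}

A \emph{label cover} instance $\Phi$ consists of a bipartite multigraph $(X\cup Y,F)$ without isolated vertices, disjoint alphabets $\Sigma_X$ and $\Sigma_Y$, and a map $\pi_e:\Sigma_X\to\Sigma_Y$ for each edge $e$. A labeling $\ell$ gives each vertex a label from the alphabet of its side. It satisfies an edge $e=(u,v)$, with $u\in X$ and $v\in Y$, if $\pi_e(\ell(u))=\ell(v)$. Let $\val(\Phi)$ be the largest fraction of edges satisfied by a labeling, and let $|\Phi|$ be the size of the instance. Whenever we pair a vertex with a label, the label comes from the alphabet of that vertex.

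\begin{fact}[PCP theorem and parallel repetition \cite{ALMSS,Raz}]\label{fact:raz}
For $s\in(0,1/2)$, a 3-CNF formula of length $N$ can be mapped in time $N^{O(\log(1/s))}$ to an instance $\Phi$ with alphabets of size $(1/s)^{O(1)}$. If the formula is satisfiable then $\val(\Phi)=1$, and otherwise $\val(\Phi)\le s$.
\end{fact}

\begin{fact}[Dinur and Steurer {\cite[Corollary~1.4]{DS}}]\label{fact:ds}
For every constant $c$, it is NP-hard to distinguish $\val(\Phi)=1$ from $\val(\Phi)\le(\log|\Phi|)^{-c}$.
\end{fact}

Edge weights, which \cite{DS} allows, can be removed. Replacing an edge of probability $p$ by $\lfloor2|F|p\rfloor$ parallel edges preserves value $1$ and at most doubles any other value.

\begin{fact}[Linial, Luby, Saks and Zuckerman \cite{LLSZ}]\label{fact:hit}
Given a finite set $\Omega$, an integer $m$ and $\eta\in(0,1)$, one can deterministically construct, in time polynomial in $|\Omega|m/\eta$, a set $H\subseteq\Omega^m$ that meets every rectangle $\Omega_1\times\dots\times\Omega_m\subseteq\Omega^m$ whose volume $\prod_i(|\Omega_i|/|\Omega|)$ is at least $\eta$.
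\end{fact}

Both of our reductions use the following fractional form of the usual decoding argument. Its proof is in Appendix~\ref{app:decode}.

\begin{lemma}\label{lem:decode}
Let $g\ge1$ and $\val(\Phi)\le1/(4g^2)$. Suppose that the numbers $\alpha_{v,a}\in[0,1]$ satisfy $\sum_{v,a}\deg(v)\,\alpha_{v,a}\le g|F|/2$. For an edge $e=(u,v)$ and a label $b\in\Sigma_Y$, put
\[
\sigma_{e,b}=\alpha_{v,b}+\min\Big\{1,\sum_{a\in\pi_e^{-1}(b)}\alpha_{u,a}\Big\}.
\]
Then $\prod_{b\in\Sigma_Y}(1-\sigma_{e,b}/2)\ge4^{-g}$ for at least a quarter of the edges $e$.
\end{lemma}

\subsection{The Inner Gadget}

\begin{lemma}\label{lem:gadget}
Given $\Phi$ and an integer $\lambda\ge1$, one can construct a connected graph $\Gamma$, a root of $\Gamma$, a set $P$ of vertices called leaves, an integer $1\le W\le|\Gamma|^3$, and vertex weights in $\{0,\dots,W\}$. The root and the leaves have weight zero, and the following hold.
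\begin{enumerate}
\item[(i)] If $\val(\Phi)=1$, some connected set of weight at most $3W$ contains all vertices of weight zero.
\item[(ii)] If $\val(\Phi)\le1/(4\lambda^2)$, every connected set that contains the root and $\alpha|P|$ leaves has weight at least $\lambda\alpha W/2$.
\end{enumerate}
The number of vertices satisfies $|\Gamma|\ge\lambda$ and $\log|\Gamma|=O(\lambda4^\lambda(\log|\Phi|+|\Sigma_Y|))$. The construction takes time polynomial in $|\Gamma|$ and $|\Phi|$.
\end{lemma}

\begin{proof}
\emph{A set system.} The universe is $F\times\{0,1\}^{\Sigma_Y}$; let $Q$ be its size. There is one set for each vertex--label pair, and its \emph{price} is the degree of the vertex. For an edge $e=(u,v)$, the element $(e,x)$ lies in the set $(v,b)$ if $x_b=0$, and in the set $(u,a)$ if $x_{\pi_e(a)}=1$.

A labeling that satisfies all edges gives a cover of price $2|F|$. In case (ii), apply Lemma~\ref{lem:decode} with $g=\lambda$ to the indicator vector of a family of price at most $\lambda|F|/2$. The product in that lemma is exactly the uncovered fraction of $\{e\}\times\{0,1\}^{\Sigma_Y}$. Hence the family misses at least a fraction $\theta:=4^{-\lambda-1}$ of the universe.

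\emph{The recursion.} Let $D=\lambda/\theta$. The graph has $Q^j$ \emph{junctions} at depth $j$, for $0\le j\le D$, all of weight zero. Each junction at depth $j<D$ has its own copy of the set system, whose elements are $Q$ junctions of depth $j+1$, called its children. Each set of this copy is a vertex adjacent to the junction and to the children that it contains. Its weight is $Q^{D-j}$ times its price. The leaves are the junctions of depth $D$. Put $W=D|F||P|$, and join the root to the junction of depth $0$ through an \emph{entry vertex} of weight $W$. The size bounds follow directly.

For (i), take the root, the entry vertex, all junctions, and a cover of price $2|F|$ in each copy. Each depth contributes $2|F||P|$, so the total weight is $3W$.

For (ii), let $T$ be such a set. We may assume $\alpha>0$, so $T$ contains the entry vertex. Let $a_j$ be the fraction of depth-$j$ junctions that lie in $T$. Let $b_j$ be the fraction that lie in $T$ and in whose copy $T$ contains sets of total price more than $\lambda|F|/2$.

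Each junction separates everything below it from the root. So if $T$ contains a child, it also contains the parent and a set of the parent's copy that covers the child. Therefore $a_j\ge a_D=\alpha$ for all $j$, and
\[
a_{j+1}\le b_j+(1-\theta)(a_j-b_j)=a_j-\theta(a_j-b_j).
\]
Summing gives $\sum_{j<D}(a_j-b_j)\le1/\theta$, and so $\sum_{j<D}b_j\ge D\alpha-1/\theta$. The weight of $T$ is thus at least
\[
W+\frac{\lambda|F||P|}{2}\Big(D\alpha-\frac1\theta\Big)=\frac W2+\frac{\lambda\alpha W}{2}.\qedhere
\]
\end{proof}

\subsection{The Composition}\label{sec:compose}

Let $(\Gamma,P,W)$ be obtained from Lemma~\ref{lem:gadget} for an instance $\Phi_{\mathrm{in}}$ and a parameter $\lambda$. Let $\Phi$ be a second instance, to which $X,Y,F,\Sigma_X,\Sigma_Y$ now refer. Let $g$ be an integer with $|\Gamma|,|\Phi|\le2^g$. By Fact~\ref{fact:hit}, construct
\[
H\subseteq(\{0,1\}\times P)^{\Sigma_Y}
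\]
of size $2^{O(g)}$ that meets every rectangle of volume at least $4^{-g}$. Put $A=|H||F|W$ and $M=\lambda gA$.

\subparagraph*{The connectivity graph.}
There is a center $c_a$ for each label $a\in\Sigma_X\cup\Sigma_Y$. A \emph{block} consists of the following parts.
\begin{itemize}
\item For each vertex--label pair $(v,a)$, there is a copy $\Gamma_{v,a}$ of $\Gamma$ with all weights multiplied by $|H|\deg(v)$. Its root is identified with $c_a$ and is not regarded as part of the block.
\item There is a terminal $(e,h)$ for each $e\in F$ and $h\in H$.
\item Terminals are joined to leaves by \emph{guards}, which are paths with $M$ new internal vertices. Consider a terminal $(e,h)$ with $e=(u,v)$, and a label $b\in\Sigma_Y$. If $h_b=(0,p)$, join the terminal to the leaf $p$ of $\Gamma_{v,b}$. If $h_b=(1,p)$, join it to the leaf $p$ of $\Gamma_{u,a}$ for every $a\in\pi_e^{-1}(b)$.
\end{itemize}
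A guard carries the label of the gadget at its end. Note that the guards at any one terminal have distinct labels.

Let $n_0=2^{O(g)}$ be the number of vertices in a block. We take $R=2^g(2n_0)^{\lceil2/\varepsilon\rceil}$ disjoint blocks, all sharing the same centers. Finally, we add a vertex called the \emph{gate}, adjacent to all other vertices.

\subparagraph*{The costs.}
Start with a star that has middle point $o$ and, for each label $a$, a point $o_a$ at distance $1$ from $o$. Place all terminals at $o$. Place $c_a$ and the internal vertices of all guards of label $a$ at $o_a$. Place each vertex of $\Gamma_{v,a}$ at the end of its own pendant edge at $o_a$, of length equal to its multiplied weight. Place the gate at the end of a pendant edge of length $RM$ at $o$. For distinct vertices, let $d$ be the distance between their positions plus $1/n^2$. This is a tree metric, and it defines the Steiner instance.

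For the non-metric instance, add one more center $c_*$, adjacent only to the gate. Set $d(v,c_*)=d(c_*,v)$ to $RM$ if $v$ is a terminal $(e,h)$, and to $1/n^2$ for every other $v\ne c_*$. Now all vertices must be covered, but we keep the word \emph{terminal} for the vertices $(e,h)$.

In either instance, multiplied weights are at most $A$, and $A\le RM\le n$. So the aspect ratio is polynomial. Moreover $k\le n_0$ and $R\le n\le2Rn_0$, which gives
\begin{equation}\label{eq:size}
n^{1-\varepsilon}k\le2n_0^2R^{1-\varepsilon}\le R/2
\qquad\text{and}\qquad
g\le\log n=O(g/\varepsilon),
\end{equation}
with an absolute implied constant.

\begin{lemma}\label{lem:yes}
If $\val(\Phi_{\mathrm{in}})=\val(\Phi)=1$, then both instances have a clustering with the given centers of cost at most $8AR$.
\end{lemma}

\begin{proof}
Let $\ell$ satisfy all edges of $\Phi$. In every block and for every $v$, put the subset of $\Gamma_{v,\ell(v)}$ from Lemma~\ref{lem:gadget}(i) into the cluster of $c_{\ell(v)}$.

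Consider a terminal $(e,h)$ with $e=(u,v)$, and let $b=\ell(v)=\pi_e(\ell(u))$. Depending on the first entry of $h_b$, the terminal has a guard to a leaf of $\Gamma_{v,\ell(v)}$ or to a leaf of $\Gamma_{u,\ell(u)}$. Add the terminal and this guard to the corresponding cluster. In the non-metric instance, let the cluster of $c_*$ consist of all non-terminals. It is connected through the gate.

The terms $1/n^2$ add up to at most $1$. Apart from them, each block pays at most $\sum_v3W|H|\deg(v)=6A$ for its gadgets and $|F||H|\le A$ for its terminals.
\end{proof}

\begin{lemma}\label{lem:no}
If $\val(\Phi_{\mathrm{in}})\le1/(4\lambda^2)$ and $\val(\Phi)\le1/(4g^2)$, then in both instances every clustering with at most $R/2$ centers costs at least $\lambda gAR/8$.
\end{lemma}

\begin{proof}
We may assume that the cost is less than $RM$. Discard all clusters that contain no terminal. No remaining cluster is centered at the gate or at $c_*$, since a terminal would pay $RM$. None contains the gate, since the gate would pay $RM$. By connectivity, none contains $c_*$ either.

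At least $R/2$ blocks contain no center of the clustering. We fix such a block and show that its vertices pay at least $\lambda gA/4$.

\emph{Step 1: Each terminal is reached through a single gadget.}
Say that a cluster has \emph{type} $a$ if its center is placed at $o_a$. Every other position is at distance at least $1$ from $o_a$. So if a cluster not of type $a$ contains a whole guard of label $a$ in the block, that guard pays at least $M=\lambda gA$, and we are done. Assume that this does not happen.

For each terminal $t$ of the block, choose a cluster containing $t$ and a simple path in it from the center to $t$. The last vertex of this path outside the block is some $c_a$. From there the path runs inside one gadget $\Gamma_{v,a}$, and then crosses a guard of label $a$ to a terminal. The cluster therefore has type $a$. To reach any further terminal, the path would have to cross a guard with a different label. So the terminal it has reached is $t$.

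Let $K_{v,a}$ consist of $c_a$ and all the path segments in $\Gamma_{v,a}$ obtained in this way, and let $\alpha_{v,a}$ be the fraction of the leaves that it contains. The set $K_{v,a}$ is connected, and its vertices in the block lie in clusters of type $a$. By Lemma~\ref{lem:gadget}(ii), the block pays at least
\begin{equation}\label{eq:block}
\frac{\lambda W|H|}{2}\sum_{v,a}\deg(v)\,\alpha_{v,a}.
\end{equation}

\emph{Step 2: Many leaves are used.}
Fix an edge $e=(u,v)$. For $b\in\Sigma_Y$, let
\[
\Omega_b=\{(0,p):p\notin K_{v,b}\}\ \cup\ \{(1,p):p\notin K_{u,a}\text{ for all }a\in\pi_e^{-1}(b)\}.
\]
In the notation of Lemma~\ref{lem:decode}, we have $|\Omega_b|/(2|P|)\ge1-\sigma_{e,b}/2$. If some $h\in H$ belonged to $\prod_b\Omega_b$, then no guard of the terminal $(e,h)$ would end in one of the sets $K$, contrary to Step~1. Hence this rectangle has volume less than $4^{-g}$.

This holds for every edge $e$, so Lemma~\ref{lem:decode} gives $\sum_{v,a}\deg(v)\alpha_{v,a}>g|F|/2$. The quantity in \eqref{eq:block} therefore exceeds $\lambda gA/4$.
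\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}

\begin{proof}
Set $Z=8AR$. By Lemmas~\ref{lem:yes} and~\ref{lem:no} and by \eqref{eq:size}, the composition has gap $\lambda g/64=\Omega(\varepsilon\lambda\log n)$, with an absolute implied constant. It takes time polynomial in $n$. It remains to choose the parameters. Inputs of bounded size $N$ are solved directly.

For (a), let $\lambda$ be a sufficiently large constant multiple of $\gamma/\varepsilon$. Let $\Phi$ be an instance of size $N$ from Fact~\ref{fact:ds} with $c=3$. Express the statement $\val(\Phi)=1$ by a 3-CNF formula of polynomial length, and apply Fact~\ref{fact:raz} with $s=1/(4\lambda^2)$ to obtain $\Phi_{\mathrm{in}}$. Then $|\Gamma|\le N^b$ for a constant $b=b(\lambda)\ge1$. Take $g=\lceil b\log N\rceil$. For large $N$ we have $(\log N)^{-3}\le1/(4g^2)$, as Lemma~\ref{lem:no} requires. By \eqref{eq:size}, $n$ is polynomial in $N$.

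For (b), start from a formula of length $N$, and let
\[
\lambda=\lceil\log\log N\rceil,\qquad g=\lceil\log^4N\rceil.
\]
Obtain $\Phi_{\mathrm{in}}$ and $\Phi$ from Fact~\ref{fact:raz}, with $s=1/(4\lambda^2)$ and $s=1/(4g^2)$ respectively. For large $N$,
\begin{equation}\label{eq:gamma}
\log|\Gamma|\le(\log N)^{3+o(1)}\le g
\qquad\text{and}\qquad
\log|\Phi|=O(\log N\log g)\le g.
\end{equation}
By \eqref{eq:size}, $n=2^{O(\log^4N)}$, so $\lambda=\Omega(\log\log n)$. Finally, $k=g^{O(1)}\le(\log n)^{O(1)}$.
\end{proof}

A simpler use of guards shows that the number of centers in Theorem~\ref{thm:alg}(b) is also optimal. The proof is in Appendix~\ref{app:centers}.

\begin{proposition}\label{prop:centers}
In the non-metric and Steiner models, there is $\delta>0$ such that the general version has no polynomial-time $(\delta\log n,\sqrt n)$-approximation unless $\mathrm P=\NP$.
\end{proposition}

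\section{Matching Algorithms}

We now show that Theorem~\ref{thm:hard}(b) is tight.

\algorithms*

We first define a relaxation of a single cluster and round it. We then combine the clusters.

\subsection{The Hub Relaxation}

In this subsection and the next, fix a connected graph with at most $n$ vertices, a root $r$, and vertex weights $w(v)\in\{2^0,\dots,2^L\}$, where $L=\lceil2\log n\rceil$. Let $\dist(s,t)$ be the least weight of an $s$--$t$ path, including its ends. For $0\le j\le L+1$, define
\begin{align*}
B_j(t)&=\{t\}\cup\{v:\dist(v,t)\le2^j\},\\
N_j(t)&=\{r\}\cup\{s:w(s)\ge2^j\text{ and }\dist(s,t)\le2w(s)\}.
\end{align*}
Thus $B_0(t)=\{t\}$ and $N_{L+1}(t)=\{r\}$. For a vertex $s$, define edge lengths $\ell_s(uv)=w(\{u,v\}\setminus\{s\})$.

The variable $z_t$ indicates that $t$ is covered, and $x_s$ indicates that $s$ is bought as a hub. The edge capacities $\eta^s$ describe the piece that hangs from $s$. The variable $f_j(t,s)$ indicates that $s$ is the last hub on the way to $t$ that is the root or has weight at least $2^j$. It is zero for $s\notin N_j(t)$. Let $\mathcal K$ be the cone of nonnegative vectors that satisfy, for all $t$, $j$ and $s$,
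\begin{align}
&\textstyle\sum_{s'\in N_j(t)}f_j(t,s')=z_t,\label{eq:k1}\\
&f_j(t,s)\le x_s,\label{eq:k2}\\
&\eta^s\text{ supports a flow of value }f_j(t,s)\text{ from $s$ to the set }B_j(t).\label{eq:k3}
\end{align}
Condition \eqref{eq:k3} is vacuous if $s\in B_j(t)$. With flow variables, $\mathcal K$ has a description of polynomial size. Taking $j=L+1$ shows that $z_t\le x_r$. The \emph{value} of a point is
\[
\Psi=\sum_s\Big(w(s)x_s+\sum_e\ell_s(e)\eta^s_e\Big).
\]

\begin{lemma}\label{lem:relax}
For every connected set $T\ni r$, the cone $\mathcal K$ contains a point with $x_r=1$, $z=\mathbf 1_T$ and $\Psi\le4w(T)$.
\end{lemma}

\begin{proof}
Root a spanning tree of $T$ at $r$. Let $h(v)$ be the largest weight of a downward path starting at $v$. Call the edge from a vertex $p\ne r$ to its child $u$ \emph{short} if $h(u)<w(p)$. The \emph{owner} of a tree edge $e$ is the upper end of the last short edge on the path from $r$ up to and including $e$. If there is no such edge, the owner is $r$. Set $x=z=\mathbf 1_T$, and let $\eta^s$ indicate the edges owned by $s$.

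\emph{Feasibility.} Fix $t\in T$. Let $s_1,\dots,s_m$ be the upper ends of the short edges on the $r$--$t$ path, in order, and put $s_0=r$ and $s_{m+1}=t$. The subpath from $s_i$ to $s_{i+1}$ is owned by $s_i$, and $\dist(s_i,t)<2w(s_i)$ for $1\le i\le m$. Given $j$, let $i\le m$ be the last index with $i=0$ or $w(s_i)\ge2^j$, and set $f_j(t,s_i)=1$. Then $s_i\in N_j(t)$. Either $s_{i+1}=t$, or $i<m$ and $w(s_{i+1})\le2^{j-1}$. In both cases $s_{i+1}\in B_j(t)$, which proves \eqref{eq:k3}.

\emph{Value.} The variables $x$ contribute $w(T)$. The edge from $p$ to its child $u$ contributes $w(u)$, and at most a further $w(p)$. The further term arises only if $p\ne r$ and the edge is not short. The terms $w(u)$ sum to at most $w(T)$.

Let each non-leaf $p$ \emph{prefer} one child that maximizes $h$. The terms $w(p)$ from edges to preferred children sum to at most $w(T)$. Each remaining term satisfies $w(p)\le h(u)$, and $h(u)$ is the weight of the path that starts at $u$ and follows preferred children. These paths are disjoint for distinct non-preferred children $u$. So the remaining terms also sum to at most $w(T)$.
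\end{proof}

\subsection{Rounding the Hub Relaxation}

We use the arborescence packing theorem of Bang-Jensen, Frank and Jackson~\cite{BFJ}, in the polynomial-time form of Post and Swamy~\cite{PS}. Applied after replacing each edge by two opposite arcs, it reads as follows.

\begin{fact}\label{fact:pack}
Given an undirected graph with rational edge capacities $\eta$ and a vertex $s$, one can compute in polynomial time an explicit distribution on trees containing $s$ with the following properties. Each edge $e$ is used with probability at most $2\eta_e$. Each vertex $t$ is included with probability at least the minimum of $1$ and the maximum $s$--$t$ flow value.
\end{fact}

Let $I=(\lceil\log4n\rceil+1)(L+2)=O(\log^2n)$.

\begin{lemma}\label{lem:round}
Suppose we are given a point of $\mathcal K$ with $x_r=1$ and value $\Psi$, and an integer $\rho\ge4\ln(2I)$. In time polynomial in the input size and $\rho$, one can compute an explicit distribution on connected sets $T\ni r$ such that $\mathbb E[w(T)]=O(\rho\Psi)$ and
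\[
\Pr[t\in T]\ge b\big(1-Ie^{-\rho z_t/(4b)}\big)
\]
for every $t$ with $z_t\ge1/(4n)$ and every $b\in(0,1]$.
\end{lemma}

\begin{proof}
Since $f_j(t,s)\le z_t\le1$, we may assume that $x_s\le1$ for all $s$. Call $t\ne r$ \emph{relevant} if $z_t\ge1/(4n)$. For each relevant $t$, round $z_t$ down to a power of two $\zeta_t$, and scale each $f_j(t,\cdot)$ down so that it sums to $\zeta_t$.

\emph{Step 1: Choosing anchors.}
This step adapts the greedy clustering used in facility location \cite{STA}. Initially only $r$ is \emph{claimed}, and its \emph{anchor} is $r$. Scan the pairs $(t,j)$, with $t$ relevant and $0\le j\le L$, in lexicographically nonincreasing order of $(\zeta_t,j)$. Suppose that, when $(t,j)$ is scanned, $t$ has not yet made a claim and the unclaimed vertices of $N_j(t)$ carry more than $\zeta_t/2$ of $f_j(t,\cdot)$. Then $t$ claims all these vertices and becomes their anchor, and we set $j(t)=j+1$. If $t$ never makes a claim, set $j(t)=0$.

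Write $f(t,s)=f_{j(t)}(t,s)$, and define the \emph{rank} of $t$ to be $(\zeta_t,j(t))$. Ranks are ordered lexicographically, and there are at most $I$ of them. The \emph{priority} of a claimed vertex $s\ne r$ is the rank of its anchor. The root has infinite priority. Let $\mathcal A(t)$ be the set of claimed vertices whose priority is strictly greater than the rank of $t$. Then
\begin{equation}\label{eq:half}
\sum_{s\in\mathcal A(t)}f(t,s)\ge\zeta_t/2.
\end{equation}
Indeed, if $j(t)=L+1$, then $f(t,r)=\zeta_t$. Otherwise $t$ had made no claim before $(t,j(t))$ was scanned, and made none at that pair. So the vertices already claimed carried at least $\zeta_t/2$. Each of them is $r$, or was claimed at a pair $(a,j')$ with $(\zeta_a,j')\ge(\zeta_t,j(t))$. In the latter case its priority $(\zeta_a,j'+1)$ exceeds the rank of $t$.

\emph{Step 2: Building trees at the hubs.}
Consider a relevant $t$ with $j=j(t)\ge1$. For each $s$, extend the flow in \eqref{eq:k3} from $B_j(t)$ to $t$ along least-weight paths, and add these extensions to $\eta^s$. Each such path has $\ell_s$-length at most $2^{j+1}$, so the value rises by at most $2^{j+1}\zeta_t$ in total. On the other hand, by \eqref{eq:k2}, the vertices claimed by $t$ satisfy $\sum w(s)x_s\ge2^{j-1}\zeta_t/2$. No vertex is claimed twice, so the value after all extensions is at most $9\Psi$.

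Now $\eta^s$ supports an $s$--$t$ flow of value $f(t,s)$ for every relevant $t\ne s$. For $j(t)=0$, this holds because $B_0(t)=\{t\}$. We ignore claimed vertices with $x_s=0$, since they contribute nothing to \eqref{eq:half}. For each other claimed $s$, apply Fact~\ref{fact:pack} to $\eta^s/x_s$. To the resulting tree, add a path of weight at most $2w(s)$ from $s$ to its anchor. This gives a random connected set $J_s$ that contains the anchor. The weight of a tree containing $s$ is at most $w(s)$ plus its $\ell_s$-length. Hence
\begin{equation}\label{eq:trees}
\Pr[t\in J_s]\ge\frac{f(t,s)}{x_s}
\qquad\text{and}\qquad
\sum_sx_s\,\mathbb E[w(J_s)]\le27\Psi.
\end{equation}

\emph{Step 3: Attaching the trees.}
Start with $T=\{r\}$. At any moment, let $p(v)=\Pr[v\in T]$. Process the claimed vertices in nonincreasing order of priority. For a vertex $s$ with anchor $a$, perform $q=16n\rho$ rounds of the following operation:
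\begin{quote}
If $a\in T$, then with probability $\rho x_s/(q\,p(a))$ add an independent copy of $J_s$ to $T$.
\end{quote}
This is well defined if $p(a)\ge1/(16n)$, which we verify below. The set $T$ stays connected. By \eqref{eq:trees}, the expected total weight added is at most $27\rho\Psi$.

Number the distinct ranks $1,2,\dots$ from largest to smallest. We prove by induction on $i$ that, if $t$ has the $i$th rank, then all rounds for $\mathcal A(t)$ are well defined, and after them
\begin{equation}\label{eq:induct}
p(t)\ge b\big(1-i\,e^{-\rho\zeta_t/(2b)}\big)\qquad\text{for all }b\in(0,1].
\end{equation}
Let $s\in\mathcal A(t)$ have anchor $a$. Either $a=r$ and $p(a)=1$, or $a$ has one of the first $i-1$ ranks. In the second case $\zeta_a\ge\zeta_t$, and all of $\mathcal A(a)$ is processed before $s$. The induction hypothesis with $b=\zeta_a$ then gives $p(a)\ge\zeta_a/2\ge1/(16n)$. So the rounds for $s$ are well defined.

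Now fix $b$. Put $\xi=e^{-\rho\zeta_t/(2b)}$ and $\beta=b(1-(i-1)\xi)$. We may assume $\beta>0$, since otherwise \eqref{eq:induct} is trivial. By the induction hypothesis, $p(a)\ge\beta$ throughout the rounds for $s$. Also, $\Pr[a\in T,\ t\notin T]\ge p(a)-p(t)$. So while $p(t)<\beta$, one round raises $p(t)$ by at least
\[
\frac{\rho x_s}{q\,p(a)}\cdot\frac{f(t,s)}{x_s}\cdot\big(p(a)-p(t)\big)
\ \ge\ \frac{\rho f(t,s)}{q}\Big(1-\frac{p(t)}{\beta}\Big)
\ \ge\ \frac{\rho f(t,s)}{qb}\big(\beta-p(t)\big).
\]
The $q$ rounds for $s$ thus multiply the deficit $\max\{0,\beta-p(t)\}$ by at most $e^{-\rho f(t,s)/b}$. By \eqref{eq:half}, the deficit after all of $\mathcal A(t)$ is at most $\beta\xi\le b\xi$. This proves \eqref{eq:induct}. The stated probability bound follows from $\zeta_t\ge z_t/2$ and $i\le I$.

\emph{Runtime.}
We store the distribution of $T$ explicitly. The analysis uses only its marginals $p(v)$. After each round, we apply Carath\'eodory's theorem to reduce the support to at most $n+1$ sets with the same marginals. To control bit lengths, we then round all probabilities down to multiples of $1/(n^2(n+1)q2^L)$, and move the remaining probability to the whole vertex set. No marginal decreases, so the inequalities above remain valid. Over the at most $nq$ rounds, this adds at most $1\le\Psi$ to the expected weight.
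\end{proof}

\subsection{Combining the Clusters}

For a threshold $\tau$ among the values of $d$ and an allowed center $c$, let $G_c$ be the component of $c$ in the subgraph induced by $\{v:d(v,c)\le\tau\}$. On $G_c$, let $w_c(v)$ be the least power of two that is at least $\max\{1,n^2d(v,c)/\tau\}$. If $\tau=0$, let $w_c(v)=1$. Then $w_c(v)\le2^L$ and
\begin{equation}\label{eq:weights}
d(v,c)\le\frac{\tau}{n^2}\,w_c(v)\le2d(v,c)+\frac{\tau}{n^2}.
\end{equation}

Let $\kappa=k$ in the general version and $\kappa=n$ in the assignment version. The program $\mathrm{LP}(\tau)$ chooses, for each allowed center $c$, a point of value $\Psi_c$ in the cone for $(G_c,c,w_c)$. Its variables carry the superscript $c$, and $z^c_t=0$ outside $G_c$. The program is
\[
\min\ \frac{\tau}{n^2}\sum_c\Psi_c
\qquad\text{subject to}\qquad
\sum_cz^c_t\ge1\ \ \forall t\in U,\qquad\sum_cx^c_c\le2\kappa.
\]

Suppose that $y$ is a fractional cover of $U$ by configurations, has mass at most $2\kappa$, and uses only pairs with $d(v,c)\le\tau$. Add up the points of Lemma~\ref{lem:relax} with coefficients $y_{T,c}$. By \eqref{eq:weights}, this gives a feasible solution of $\mathrm{LP}(\tau)$ with objective value at most
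\begin{equation}\label{eq:lpvalue}
8\,\cost(y)+8\tau.
\end{equation}

\begin{lemma}\label{lem:frac}
In either version, one can compute in polynomial time a fractional cover $\hat y$ of $U$ by configurations, with polynomial support, mass at most $8\kappa$, and cost $O(\log\log n)\cdot\CLP$.
\end{lemma}

\begin{proof}
The configuration LP has an optimal solution of mass at most $\kappa$. In the general version this is a constraint. In the assignment version, take a coordinatewise minimal optimum. Each configuration in its support contains a terminal whose constraint is tight, so the mass is at most $n$.

The configurations of cost more than $2\,\CLP$ have total mass at most $1/2$. Delete them, double the rest, and let $\tau\le2\,\CLP$ be the largest value $d(v,c)$ still in use. By \eqref{eq:lpvalue}, $\mathrm{LP}(\tau)$ has value $O(\CLP)$. We carry out the following for every $\tau$ with $\mathrm{LP}(\tau)$ feasible, and keep the cheapest result.

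Solve $\mathrm{LP}(\tau)$. For each $c$ with $x^c_c>0$, divide its point by $x^c_c$ and apply Lemma~\ref{lem:round} with $\rho=\lceil4\ln(2I)\rceil=O(\log\log n)$. Let $T_c$ be the resulting random set, and define
\[
\hat y_{T,c}=4x^c_c\Pr[T_c=T].
\]
The mass is at most $8\kappa$. By \eqref{eq:weights}, the cost is $O(\rho)$ times the value of $\mathrm{LP}(\tau)$.

Fix a terminal $t$. The centers with $z^c_t<x^c_c/(4n)$ contribute at most $2\kappa/(4n)\le1/2$ to $\sum_cz^c_t$. For each other center with $x^c_c>0$, the choice $b=z^c_t/x^c_c$ gives $x^c_c\Pr[t\in T_c]\ge z^c_t/2$. So $\hat y$ covers $t$ to extent at least $1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:alg}}

\begin{proof}
Let $\hat y$ be given by Lemma~\ref{lem:frac}, and let $\hat Z$ be its cost. Give each configuration in its support the price $\cost_c(T)+\hat Z/\kappa$, or the price $1$ if $\hat Z=0$. The greedy algorithm for weighted set cover finds a cover whose price is at most $1+\ln n$ times that of any fractional cover \cite{Chv}. This cover has cost at most $9(1+\ln n)\hat Z$ and uses at most $9(1+\ln n)\kappa$ configurations. Merging configurations with a common center gives a clustering. This proves (b), and it gives ratio $O(\log n\log\log n)$ in (a).

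It remains to obtain ratio $O(\log n+k\log\log n)$ in (a). Add to $\mathrm{LP}(\tau)$ the constraints $x^c_c=1$ for all $c\in C$, and again try all $\tau$. If $\tau$ is the largest value $d(v,c)$ used by an optimal clustering, then this clustering gives a feasible solution, of value $O(\OPT)$ by \eqref{eq:lpvalue}.

Apply Lemma~\ref{lem:round} to each center with $\rho=\lceil8(k\ln I+\ln4n)\rceil$, and consider independent samples $T_c$. For a terminal $t$, the values $z^c_t$ that are at least $1/(4n)$ sum to at least $1/2$. The choice $b=1$ gives
\[
\Pr\Big[t\notin\bigcup_cT_c\Big]\le\prod_{c:\,z^c_t\ge1/(4n)}Ie^{-\rho z^c_t/4}\le I^ke^{-\rho/8}\le\frac1{4n}.
\]
Let $\mu=\mathbb E\sum_cw_c(T_c)>0$. The number of uncovered terminals plus $\sum_cw_c(T_c)/(2\mu)$ has expectation at most $3/4$. The distributions are explicit, so we can fix the sets $T_c$ one at a time without increasing the conditional expectation. The result covers $U$. By \eqref{eq:weights}, it costs at most $2\mu\tau/n^2=O(\rho\cdot\OPT)$.
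\end{proof}

\section{Approximability of the Configuration LP}

The tools above also determine how well the first stage of the framework of \cite{CRV} can be carried out.

\configlp*

\begin{proof}
The algorithm is that of Lemma~\ref{lem:frac}. For the lower bound, start from a formula of length $N$, and take the gadget $\Gamma$ with $\lambda=\lceil\log\log N\rceil$ from the proof of Theorem~\ref{thm:hard}(b). Attach to each leaf a path of $\lambda W$ new vertices of weight zero, and call its far end a \emph{tip}. Place each vertex on the real line at its weight, and add $1/n^2$ to all distances between distinct vertices. The centers are the root and all vertices of positive weight, and $U=V$.

If the formula is satisfiable, let the root take the set from Lemma~\ref{lem:gadget}(i) together with all the new paths. Let every other center form a singleton. This shows that $\CLP\le3W+1\le4W$.

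Suppose that the formula is unsatisfiable. We claim that a configuration containing an $\alpha$ fraction of the tips costs at least $\lambda\alpha W/2$. If its center is the root, this is Lemma~\ref{lem:gadget}(ii). For any other center, reaching a tip requires a whole attached path, which costs at least $\lambda W$. Averaging the covering constraints of the tips now gives $\CLP\ge\lambda W/2$.

The gap is $\lambda/8$. Since $n\le|\Gamma|^{O(1)}$, the bound \eqref{eq:gamma} shows that $n$ is quasi-polynomial in $N$ and that $\lambda=\Omega(\log\log n)$.
\end{proof}

\section{Conclusion and Open Problems}

The $O(\log^2n)$ guarantees of \cite{CRV} can be lowered to $O(\log n\log\log n)$. Unless $\NP\subseteq\QP$, any further asymptotic improvement must use both the triangle inequality and the requirement that every vertex be covered. Opening $n^{1-\varepsilon}k$ centers does not change this.

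Two questions about the non-metric assignment version remain. The first is the exact dependence on $k$. Our ratio is $O(\log n)$ for $k=O(\log n/\log\log n)$, whereas our hard instances have $k$ equal to a larger power of $\log n$. The second is how much of the $\log\log n$ factor follows from $\mathrm P\ne\NP$ alone. Under that assumption we have only excluded every constant multiple of $\log n$.

\appendix

\section{Proof of Lemma~\ref{lem:decode}}\label{app:decode}

\begin{proof}
Let $m_v=\sum_a\alpha_{v,a}$. The average of $m_u+m_v$ over the edges $(u,v)$ is at most $g/2$. So at least half of the edges are \emph{light}, meaning that $m_u+m_v\le g$. Call a light edge $e$ \emph{matched} if $\sigma_{e,b}>3/2$ for some $b$. Both summands of this $\sigma_{e,b}$ then exceed $1/2$.

Label the vertices independently, giving $v$ the label $a$ with probability $\alpha_{v,a}/m_v$, or an arbitrary label if $m_v=0$. A matched edge is satisfied with probability at least $1/(4m_um_v)\ge1/g^2$. Hence the matched edges form at most a fraction $g^2\val(\Phi)\le1/4$ of all edges.

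At least a quarter of the edges are therefore light and not matched. By convexity, $1-\sigma/2\ge4^{-\sigma}$ on $[0,3/2]$. For each such edge,
\[
\prod_b(1-\sigma_{e,b}/2)\ge4^{-\sum_b\sigma_{e,b}}\ge4^{-(m_u+m_v)}\ge4^{-g}.\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:centers}}\label{app:centers}

\begin{proof}
Set cover instances of size $N$ are NP-hard to approximate within $\frac12\ln N$ \cite[Corollary~1.5]{DS}. Take such an instance, with no empty set and with every element in some set. Create a vertex $c_a$ for each set $a$ and a terminal for each element. Join $c_a$ to each of its elements by a guard of label $a$ with $M=N^5$ internal vertices. Define the positions, the gate, the costs and, in the non-metric model, the vertex $c_*$ as in Section~\ref{sec:compose}, with $R=1$. Then $n=O(N^6)$.

A cover by $k^*$ sets gives a clustering with at most $k^*+1$ centers and cost at most $N+1$. Conversely, consider a clustering of cost less than $M$. A cluster containing a terminal avoids the gate, and the whole guards that it contains all have the same label. Its terminals therefore lie in a single set. So the clustering yields a set cover with at most one set per center.

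Run a $(\delta\log n,\sqrt n)$-approximation for every $k\le N+1$, and keep the smallest cover obtained from an output of cost less than $M$. Let $k^*$ be the optimal cover size. For $k=k^*+1$ and large $N$, the output costs at most $\sqrt n(N+1)<M$. We thus obtain a cover of size at most $2k^*\delta\log n$. If $\delta$ is small enough, this is at most $\frac12k^*\ln N$.
\end{proof}

\end{document}
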